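# Detection boundaries for outliers in contaminated high-dimensional data

Claude

*Autonomous unpublished manuscript*

## Summary

When the dimension $p$ exceeds the sample size $n$, outliers are often identified by a diagonal distance that ignores correlations. We determine how much any rule can gain over this distance in the worst case. The data are normal, the correlation eigenvalues lie in a known interval $[a,b]\subset(0,\infty)$, and $p/n\to\infty$ with $p$ polynomial in $n$. Up to $k$ reference observations may be replaced by values that depend on all the data. For $k/n\to\varepsilon\in(0,1/2)$, we find the exact constant $t^*$ such that fixed outliers with squared Mahalanobis distance at least $tp$ are uniformly detectable if $t>t^*$, whereas worst-case power is trivial if $t<t^*$. Beyond an explicit contamination level, $t^*$ equals the value $1/a$ given by the diagonal distance. When $k/n\to0$, the boundary descends through explicit steps, which we locate to within logarithmic factors and attain in polynomial time.

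*Some key words:* Diagonal distance; Masking; Minimax lower bound; Replacement contamination.

## 1. Introduction

Let $\mathcal Y=(Y_1,\ldots,Y_n)$ be a sample from $N_p(\mu,\Sigma)$, let $D=\mathrm{diag}(\Sigma)$, and let $R=D^{-1/2}\Sigma D^{-1/2}$. The outlyingness of a further point $y$ is measured by

$$d^2(y)=(y-\mu)^{\rm T}\Sigma^{-1}(y-\mu).\tag{1}$$

For $p>n$ the sample covariance matrix is singular. Remedies include principal components (Filzmoser et al., 2008) and regularization (Boudt et al., 2020). Ro et al. (2015) instead used

$$(y-\mu)^{\rm T}D^{-1}(y-\mu),\tag{2}$$

with $\mu$ and $D$ obtained from their high-breakdown minimum diagonal product estimator.

Suppose that the eigenvalues of $R$ lie in $[a,b]$, where $0<a<1<b$. Both (1) and (2) are close to $p$ at a regular observation. Even with known parameters, however, (2) overlooks some points whose distance (1) is nearly $p/a$. We ask whether a rule that withstands contamination must accept this loss.

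The answer depends on the number $k$ of reference observations that can be replaced. For $p/n\to\infty$ with $p$ polynomial in $n$, we obtain the exact worst-case detection boundary at every fixed contamination proportion in $(0,1/2)$. If $a=1/3$, for example, no rule that tolerates 13% contamination improves on $1/a$. For vanishing proportions we obtain the exact boundary outside logarithmic transition windows. The lower bounds let the replacements depend on the data, as in the definition of the breakdown point.

Our criterion is a minimax version of the largest nonidentifiable outlier of Becker & Gather (2001). The closest results concern uncontaminated samples. Verzelen & Gassiat (2018) showed by moment matching that explained variance cannot be estimated consistently with unknown covariance when $p$ is polynomially larger than $n$. Kong & Valiant (2018) estimated it from spectral moments and gave corresponding lower bounds. Haghifam et al. (2025) showed that estimating (1) for unrestricted $\Sigma$ takes of order $p$ observations. We use the moment methods of the first two papers. What we add is the effect of contamination on moments of every order, and exact boundaries for testing $y\sim N_p(\mu,\Sigma)$.

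Contamination is known to make mean and covariance testing much harder (Canonne et al., 2023; Diakonikolas & Kane, 2021). One of our transitions, at $n\asymp p^{1/2}+p(k/n)^2$, matches the sample complexity of mean testing under data-dependent contamination.

## 2. Methods and properties

### 2·1. *Detection boundary*

A contamination is any possibly randomized map that sees $y$, $\mathcal Y$ and the parameters, and replaces at most $k$ of the $Y_i$. A rule sees $y$ and the resulting sample, and decides whether to flag $y$. It may use independent randomization. To screen a dataset, one lets each observation in turn play the role of $y$.

Let $\alpha_n$ be the largest probability of flagging $y$ when $y\sim N_p(\mu,\Sigma)$ independently of $\mathcal Y$. Let $\beta_n(t)$ be the largest probability of not flagging a fixed $y$ with $d^2(y)\ge tp$. Both suprema range over all contaminations and all $(\mu,\Sigma)$ for which the eigenvalues of $R$ lie in $[a,b]$.

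DEFINITION 1. *The value $t$ is detectable if $\alpha_n+\beta_n(t)\to0$ for some sequence of rules, and undetectable if $\liminf\{\alpha_n+\beta_n(t)\}\ge1$ for every sequence. The detection boundary is $t^*$ if all $t>t^*$ are detectable and all $t<t^*$ are undetectable.*

Below the boundary, therefore, a rule of level $\alpha$ has worst-case power at most $\alpha+o(1)$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\Phi$ for the standard normal distribution function, and $L=\log n$. For a set $J$ of indices, $\hat\mu_J$ and $\hat D_J$ denote the sample mean and the diagonal matrix of sample variances.

### 2·2. *A fixed proportion of outliers*

For $0<v\le1$, let

$$\Delta(v)=\max_{c>0}\{\Phi(cv^{-1/2})-\Phi(c)\},$$

which is half the total variation distance between $N(0,v)$ and $N(0,1)$. It decreases continuously and strictly from $1/2$ to $0$. Let $v_\varepsilon$ solve $\Delta(v)=\varepsilon$, and let $c_\varepsilon$ be the maximizing value of $c$.

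THEOREM 1. *Assume Conditions C1 and C2 in the Appendix, and let $k/n\to\varepsilon\in(0,1/2)$. The detection boundary is*

$$t^*=\frac{a+b-\max(a,v_\varepsilon)}{ab}.\tag{3}$$

*In particular, $t^*=1/a$ if and only if $\varepsilon\ge\Delta(a)$.*

Since $\Delta(a)<1/2$, a rule designed for nearly 50% contamination cannot improve on the boundary of (2). For smaller $\varepsilon$, the whole gain comes from checking whether the sample is unusually concentrated in the direction of $y$. The following rule attains (3) as its tuning constant $\delta>0$ decreases.

*Algorithm 1.* Subset search.

*Step 1.* For every $J$ of size $n_0=\lceil n/L\rceil$ with $\hat D_J$ nonsingular, compute

$$x_J=\hat D_J^{-1/2}(y-\hat\mu_J),\qquad u_{iJ}=p^{-1/2}x_J^{\rm T}\hat D_J^{-1/2}(Y_i-\hat\mu_J).$$

*Step 2.* Say that a set $H$ of size $n-k$ supports $y$ if every $J\subset H$ of size $n_0$ has $\hat D_J$ nonsingular and satisfies:

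- (a) $\|x_J\|_\infty\le L^3$;
- (b) $|x_J|^2\le(1+\delta)p$;
- (c) no interval of length $2c_\varepsilon$ contains more than $n\{2\Phi(c_\varepsilon)-1+\delta\}$ of the $u_{iJ}$ with $i\in H$.

*Step 3.* Flag $y$ if no set supports it.

This search takes exponential time. Its purpose is to show that the lower bound is exact with $\mu$ and $D$ unknown.

### 2·3. *A vanishing proportion of outliers*

For a symmetric matrix $B$ with orthonormal eigenpairs $(\lambda_i,\omega_i)$, the spectral measure of $B$ at $x$ puts mass $(\omega_i^{\rm T}x)^2$ at $\lambda_i$. Write $m_j(\eta)=\int\lambda^j\,{\rm d}\eta(\lambda)$. If $\eta$ is the spectral measure of $R$ at $p^{-1/2}D^{-1/2}(y-\mu)$, then (1) is $pm_{-1}(\eta)$ and (2) is $pm_0(\eta)$. Further moments restrict $m_{-1}(\eta)$, and the following result says by how much. Put $\theta=(b^{1/2}-a^{1/2})/(b^{1/2}+a^{1/2})$ and

$$t_r=1+\frac{4(1-a)(b-1)\theta^r}{b(1-a)(1-\theta^r)^2+a(b-1)(1+\theta^r)^2}.\tag{4}$$

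PROPOSITION 1. *Let $r\ge1$. Among probability measures $\eta_0,\eta_1$ on $[a,b]$ with $m_{-1}(\eta_0)=1$ and $m_j(\eta_0)=m_j(\eta_1)$ for $j=1,\ldots,r$, the maximum of $m_{-1}(\eta_1)$ is $t_r$. It is attained by finitely supported measures.*

Here $t_0=1/a$, $t_1=(a+b-1)/(ab)$, and $t_r$ decreases to 1. Contamination determines how many moments are available.

THEOREM 2. *Assume Conditions C1 and C2. Fix an integer $r\ge1$ and let $\varepsilon_n=\max(k/n,n^{-1/2})$.*

(i) *If $\varepsilon_n(p/n)^{r/2}\to\infty$, every $t<t_r$ is undetectable.*

(ii) *If $\varepsilon_n(p/n)^{(r-1)/2}L^{2r+3}\to0$, every $t>t_r$ is detectable in polynomial time.*

*In particular, let $p=n^{1/\zeta+o(1)}$ and $k=n^{\gamma+o(1)}$, with $0<\zeta<1$ and $0\le\gamma<1$. If $\tau=\zeta\min(1,2-2\gamma)/(1-\zeta)$ is not an integer, the detection boundary is $t_{\lceil\tau\rceil}$.*

To describe the rule in (ii), take a vector $x$ and $N\times p$ matrices $Z_1,\ldots,Z_j$. Define

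$$M_l=\frac{Z_lZ_{l+1}^{\rm T}}{(Np)^{1/2}},\qquad f_1=Z_1x,\quad f_{l+1}=M_l^{\rm T}f_l,\qquad g_j=Z_jx,\quad g_l=M_lg_{l+1}\qquad(l<j),$$

and $\Psi=f_1^{\rm T}g_1=f_j^{\rm T}g_j$. Let $s=\lfloor n(n/p)^{(r-1)/2}L^{-2r-3}\rfloor$, and let $|f|_{(s)}$ be the largest Euclidean norm of $s$ coordinates of $f$. Call the array $(Z_1,\ldots,Z_j)$ stable if, for every applicable $l$,

$$\|M_l\|\le L,\qquad |f_l|_{(s)}\le s^{1/2}L^{2l},\qquad |g_l|_{(s)}\le s^{1/2}L^{2(j+1-l)}.\tag{5}$$

*Algorithm 2.* Filtered moments.

*Step 1.* Draw $J$ of size $\lceil L^2\rceil$ uniformly at random. Set $x=p^{-1/2}\hat D_J^{-1/2}(y-\hat\mu_J)$ and $\hat m_0=|x|^2$. Flag $y$ and stop if $\hat D_J$ is singular or $\hat m_0>2$.

*Step 2.* Pair the remaining observations in index order. Use the vectors $(2\hat D_J)^{-1/2}(Y_i-Y_{i'})$ as the rows of $Z_1,\ldots,Z_r$, each with $N=\lfloor(n-|J|)/(2r)\rfloor$ rows.

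*Step 3.* For each $j=1,\ldots,r$, start from a fresh copy of $(Z_1,\ldots,Z_j)$. While it is not stable, set one row to zero, drawn by the first applicable option below.

- (a) If some $\|M_l\|>L$, draw a row of $Z_l$ or $Z_{l+1}$. Its probability is half its squared coordinate in the leading left or right unit singular vector of $M_l$, respectively.
- (b) Take the smallest $l$ for which $f_l$ violates (5). Among the $s$ coordinates of $f_l$ largest in modulus, draw a row of $Z_l$ with probability proportional to the squared coordinate.
- (c) Do the same for the largest $l$ for which $g_l$ violates (5).

When the array is stable, set $\hat m_j=N^{-1}(p/N)^{(j-1)/2}\Psi$.

*Step 4.* Flag $y$ unless $(\hat m_0,\ldots,\hat m_r)$ is within $\delta$ of

$$\mathcal M_r=\{(m_j(\eta))_{j=0}^r:\ \eta\text{ is a probability measure on }[a,b],\ m_{-1}(\eta)=1\}.$$

Each round of Step 3 removes a nonzero row, so there are at most $n$ rounds for each $j$. The set $\mathcal M_r$ does not depend on $n$ or $p$ and can be replaced by a finite net. Both algorithms are invariant under translations and coordinatewise rescalings.

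The unfiltered statistic is a split-sample version of that of Kong & Valiant (2018). Random deletion follows the filtering principle of Diakonikolas et al. (2016); see Diakonikolas & Kane (2019). Ivkov & Schramm (2025) used a related combination of spectral cleaning and control of iterates.

### 2·4. *Outliers that depend on the sample*

The gains above require the tested outlier to be fixed, or independent of the clean observations. Without this restriction they disappear.

THEOREM 3. *Assume Conditions C1 and C2, and let $\limsup k/n<1/2$, with $k=0$ allowed. If in the definition of $\beta_n(t)$ the point $y$ may be a randomized function of $\mathcal Y$ and the parameters, the detection boundary is $1/a$.*

## 3. Numerical illustration

The autoregressive matrix with entries $0{\cdot}5^{|i-j|}$, used by Ro et al. (2015), has eigenvalues in $[1/3,3]$. Table 1 evaluates (3) and (4) for this interval and $p=\lfloor n^{1{\cdot}4}\rfloor$, which satisfies their growth condition. The entries are limiting worst-case values over the class, rather than simulation results.

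Table 1. *Detection boundaries for $[a,b]=[1/3,3]$; the diagonal distance with known parameters gives 3*

| Number of replaced observations | $t^*$ |
|---|---|
| $n^\gamma$, $0\le\gamma<0{\cdot}6$ | $73/57\approx1{\cdot}28$ |
| $n^\gamma$, $0{\cdot}6<\gamma<0{\cdot}8$ | $21/13\approx1{\cdot}62$ |
| $n^\gamma$, $0{\cdot}8<\gamma<1$ | $7/3\approx2{\cdot}33$ |
| $0{\cdot}05n$ | $2{\cdot}67$ |
| $0{\cdot}10n$ | $2{\cdot}90$ |
| $\varepsilon n$, $0{\cdot}13\le\varepsilon<0{\cdot}5$ | $3$ |

In this example a vanishing proportion of replacements removes more than half of the possible gain. We have not determined the boundary inside the transition windows of Theorem 2. If the replacements must be independent of the clean data, the upper bounds remain valid but may not be sharp.

## Appendix

### *Conditions and standard facts*

*Condition C1.* The clean observations are independent $N_p(\mu,\Sigma)$, and the eigenvalues of $R$ lie in $[a,b]$ for known constants $0<a<1<b<\infty$.

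*Condition C2.* As $n\to\infty$, $p/n\to\infty$ and $\log p=O(\log n)$.

Constants $C$ do not depend on $n$ or $p$. High probability means probability tending to one, uniformly over the parameters, the fixed point $y$ and the contamination. We write TV for total variation distance. Besides concentration of Lipschitz functions in Gaussian space and on the sphere, we use the following facts.

- (F1) For $n\le m$, the singular values of an $n\times m$ standard normal matrix lie in $m^{1/2}\pm2n^{1/2}$ with probability at least $1-2e^{-n/2}$ (Davidson & Szarek, 2001).
- (F2) If the eigenvalues of $\Lambda$ and $\Lambda'$ lie in a fixed compact subset of $(0,\infty)$, samples of size $n$ from $N(0,\Lambda)$ and $N(0,\Lambda')$ are within $Cn^{1/2}\|\Lambda-\Lambda'\|_F$ in TV. This follows from Pinsker's inequality.
- (F3) A law with density proportional to $e^{-H}$ relative to the standard normal law has Kullback–Leibler divergence from it at most $\sup|\nabla H|^2/2$ (Gross, 1975).
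- (F4) Under a density proportional to $e^{-H}$ with $\nabla^2H\succeq I/2$, one has $\mathrm{var}(f)\le2E|\nabla f|^2$ (Brascamp & Lieb, 1976).

### *Proof of Proposition 1*

We use the classical correspondence between measures and Schur functions. Write $\lambda=\{a+b-(b-a)\cos\omega\}/2$ and set

$$F(z)=\int\frac{1-z^2}{1-2z\cos\omega+z^2}\,{\rm d}\eta=1+2\sum_{j\ge1}z^j\int\cos(j\omega)\,{\rm d}\eta=\frac{1+zf(z)}{1-zf(z)}.$$

By the Herglotz theorem and the Schwarz lemma, this is a bijection between probability measures $\eta$ on $[a,b]$ and analytic functions $f$ on the unit disc with real coefficients and $|f|\le1$. Two measures share their first $r$ moments exactly when $f_1-f_0=O(z^r)$.

At $z=\theta$ the first integrand equals $(ab)^{1/2}/\lambda$, which gives

$$\Omega(\eta):=\frac{bm_{-1}(\eta)-1}{1-am_{-1}(\eta)}=\Big(\frac ba\Big)^{1/2}\frac{1+f(\theta)}{1-f(\theta)}.$$

Since $m_{-1}(\eta_0)=1$ and $f_1(0)=f_0(0)$, neither function is a constant of modulus one.

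For $-1<g<1$, the map $f\mapsto(f+g)/(1+gf)$ multiplies $\Omega$ by $(1+g)/(1-g)$. Applied to both functions, it preserves their order of contact at zero. To bound $\Omega(\eta_1)/\Omega(\eta_0)$ we may therefore assume that $f_0(\theta)=-f_1(\theta)$. The Schwarz lemma for $(f_1-f_0)/2$ then gives $|f_1(\theta)|\le\theta^r$, so

$$\frac{\Omega(\eta_1)}{\Omega(\eta_0)}\le\Big(\frac{1+\theta^r}{1-\theta^r}\Big)^2.$$

Substituting $\Omega(\eta_0)=(b-1)/(1-a)$ and solving yields $m_{-1}(\eta_1)\le t_r$.

Equality holds for $f_1=(g+z^r)/(1+gz^r)$ and $f_0=(g-z^r)/(1-gz^r)$, with $g$ chosen so that $m_{-1}(\eta_0)=1$. These are finite Blaschke products, so their measures have finite support. ∎

### *A coupling lemma*

Let $\eta_0,\eta_1$ be probability measures on points $\lambda_0>\cdots>\lambda_q>0$, with $q\ge1$, and let $n=o(p')$. For a positive-definite matrix $B$ of order $q+1$, define a law $\Pi(B)$ on $n\times(p'+1)$ matrices as follows. Draw $U$ uniformly from the orthogonal matrices fixing the first basis vector $e_1$, and then draw independent rows from $N\{0,U(B\oplus\lambda_0I_{p'-q})U^{\rm T}\}$.

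LEMMA A1. *For $h=0,1$ there are positive-definite matrices $B_{hn}\to B_h$ such that $B_{hn}$ has largest eigenvalue $\lambda_0$, and $B_h$ has eigenvalues $\lambda_0,\ldots,\lambda_q$ and spectral measure $\eta_h$ at $e_1$. Moreover, with $\Gamma$ denoting the number of rows that differ, the following hold.*

(i) *Some coupling of $\Pi(B_{0n})$ and $\Pi(B_{1n})$ has*

$$\Gamma/n\le{\rm TV}[N\{0,m_1(\eta_0)\},N\{0,m_1(\eta_1)\}]+o_{\rm p}(1).$$

(ii) *If $\eta_0$ and $\eta_1$ share their first $r$ moments, some coupling has*

$${\rm pr}(\Gamma>k)\le C(n/p')^{r/2}/\varepsilon_n+o(1).$$

The use of moment matching with a prior that cancels the likelihood determinant is adapted from Verzelen & Gassiat (2018). Here the two laws may be almost singular, and we couple them row by row, in the spirit of Marton (1986).

*Proof.* Rescale so that $\lambda_0=1$, and omit $h$ in the first three steps.

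*Step 1: a prior.* Choose $B$ with the required eigenvalues and spectral measure. Then $B^{-1}=I+VV^{\rm T}$, where $V$ has $q$ columns. By a singular value decomposition of the last $q$ rows of $V$, we may assume that these form $\mathrm{diag}(c_1,\ldots,c_q)$. Denote the first row by $(\kappa_1,\ldots,\kappa_q)$.

For $\Xi=(\xi_1,\ldots,\xi_q)\in\mathbb R^{p'\times q}$, let $V_\Xi$ have columns $(\kappa_j,c_j\xi_j^{\rm T}/\sqrt{p'})^{\rm T}$, and let $K_\Xi=I+V_\Xi V_\Xi^{\rm T}$. Give $\Xi$ the density proportional to

$$\exp\{-\|\Xi\|_F^2/2-g(\Xi)\},\qquad g(\Xi)=(n/2)\log\det K_\Xi.$$

Let $\Pi^*$ be the marginal law of $n$ rows drawn independently from $N(0,K_\Xi^{-1})$.

*Step 2: replacing the prior by one matrix.* With $T=I+V^{\rm T}V$, the function $V\mapsto(\log\det T)/2$ has bounded gradient $VT^{-1}$. Its second derivative in direction $E$ is

$$\mathrm{tr}(T^{-1}E^{\rm T}E)-\tfrac12\|T^{-1/2}(V^{\rm T}E+E^{\rm T}V)T^{-1/2}\|_F^2\ge-2\|E\|_F^2.$$

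Hence $\|\nabla g\|_F\le Cn/\sqrt{p'}$ and $\nabla^2g\succeq-C(n/p')I$.

Let $G=\Xi^{\rm T}\Xi/p'$. Integration by parts gives $E\{\xi_j^{\rm T}(\xi_l+\nabla_{\xi_l}g)\}=p'1_{\{j=l\}}$. By the Cauchy–Schwarz inequality, $E|\xi_j|^2\le2p'$ for large $n$, and then $EG=I+O(n/p')$. By (F4), $E\|G-EG\|_F^2\le C/p'$.

The prior is invariant under left rotations. Given $G$, the data therefore have law $\Pi\{B(G)\}$, where $B(G)^{-1}=I+V_GV_G^{\rm T}$ and $V_G$ is $V$ with its last $q$ rows replaced by $G^{1/2}\mathrm{diag}(c_j)$. The map $B(\cdot)$ is smooth near $I$, satisfies $B(I)=B$, and always has largest eigenvalue 1. Set $B_n=B(EG)$. Then $\|B(G)-B_n\|_F=O_{\rm p}(p'^{-1/2})$, and (F2) gives ${\rm TV}\{\Pi^*,\Pi(B_n)\}\to0$.

*Step 3: the marginal law.* Write the data as $(u,X)$, where $u$ is the first column, and put $W=XX^{\rm T}/p'$. The determinants in the prior and the likelihood cancel. Integrating out each $\xi_j$ shows that $\Pi^*$ has density proportional to

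$$e^{-\|X\|_F^2/2}\,e^{-u^{\rm T}\phi(W)u/2}\prod_j\det(I+c_j^2W)^{-1/2},\qquad \phi(w)=1+\sum_j\frac{\kappa_j^2}{1+c_j^2w}.$$

Thus $u\mid X\sim N\{0,\phi(W)^{-1}\}$. Relative to the standard normal law, $X$ has density proportional to $e^{-H}$, where

$$H=\tfrac12\mathrm{tr}\,\chi(W),\qquad\chi(w)=\log\phi(w)+\sum_j\log(1+c_j^2w).$$

Since $w\chi'(w)^2$ is bounded on $[0,\infty)$, we have $\|\nabla H\|_F^2=\mathrm{tr}\{W\chi'(W)^2\}/p'\le Cn/p'$. By (F3) and Pinsker's inequality, $X$ is within $o(1)$ in TV of a standard normal matrix.

Taking a Schur complement gives, for $w$ near 1,

$$\frac1{1+w\{\phi(w)-1\}}=e_1^{\rm T}(I+wVV^{\rm T})^{-1}e_1=\sum_{j\ge0}(1-w)^j\int\lambda(1-\lambda)^j\,{\rm d}\eta.\tag{A1}$$

Hence $1/\phi(1)=m_1(\eta)$. If the first $r$ moments agree, then $1/\phi_0(w)-1/\phi_1(w)=O(|w-1|^r)$.

*Step 4: coupling.* At a cost $o(1)$ in probability, use the same standard normal $X$ under both laws. By (F1), $\|W-I\|\le C(n/p')^{1/2}$ with high probability. It remains to couple the first columns, whose conditional covariances are $S_h=\phi_h(W)^{-1}$. Their eigenvalues lie in $[2\sigma^2,1]$ for a constant $\sigma>0$.

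For any commuting $S_0,S_1\succeq2\sigma^2I$, represent

$$u_h=(S_h-\sigma^2I)^{1/2}z+\sigma z_h,$$

where $z$ and $z_h$ are independent standard normal vectors. Given the common $z$, each $u_h$ has independent coordinates of variance $\sigma^2$. Couple these maximally, coordinate by coordinate. Each pair disagrees with probability at most the difference of its means divided by $\sigma$. Therefore

$$E\Gamma\le n\|S_0-S_1\|/(2\sigma^2).\tag{A2}$$

For (i), use (A2) to pass from $S_h$ to $m_1(\eta_h)I$ with $o_{\rm p}(n)$ changes. Then couple the two product laws maximally in each coordinate.

For (ii), (A1) gives $\|S_0-S_1\|\le C(n/p')^{r/2}$. If $k\ge n^{1/2}$, apply (A2) and Markov's inequality. Otherwise apply (F2) to the single vector $u$, which bounds the TV by $Cn^{1/2}(n/p')^{r/2}$. ∎

### *Proofs of the lower bounds in Theorems 1 and 2*

*Step 1: choice of measures.* Take $a<a'<1<b'<b$, with $a',b'$ close to $a,b$. For Theorem 2, take the extremal measures of Proposition 1 on $[a',b']$. For Theorem 1, let $\eta_0$ be the point mass at 1, and let $\eta_1$ be the measure on $\{a',b'\}$ with mean $v$ slightly above $\max(a',v_\varepsilon)$. Then $m_{-1}(\eta_1)=(a'+b'-v)/(a'b')$, and the TV in Lemma A1(i) is $2\Delta(v)<2\varepsilon$. In either case we can arrange that $m_{-1}(\eta_1)>t$.

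Mix both measures with a small common multiple of a finitely supported probability measure on $(a,b)$ that has $m_{-1}=1$ and charges all their atoms. The moment equalities and strict inequalities persist. Both measures now have the same atoms $\lambda_0>\cdots>\lambda_q$. The weights $\nu_l=\eta_0(\{\lambda_l\})/\lambda_l$ are positive and satisfy $\sum\nu_l=\sum\lambda_l\nu_l=1$.

*Step 2: covariance matrices.* Apply Lemma A1 with $p'=\lfloor\nu_0p/2\rfloor$. Under the assumptions of either theorem, $\Gamma\le2k$ with high probability.

Let $\lambda_{ln}$ and $w_{ln}$ be the atoms and weights of the spectral measure of $B_{0n}$ at $e_1$. Choose integers summing to $p$ with

$$p_l=p\,\frac{w_{ln}/\lambda_{ln}}{\sum_iw_{in}/\lambda_{in}}+O(1),$$

so that $p_l/p\to\nu_l$. Define

$$\Lambda_h=B_{hn}\oplus\lambda_0I_{p'-q}\oplus\Lambda^*\qquad(h=0,1),$$

where the common diagonal block $\Lambda^*$ is chosen so that $\lambda_{ln}$ has multiplicity $p_l$ in $\Lambda_0$. This is possible because $\lambda_{0n}=\lambda_0$ and $p_0>p'$ for large $n$. Also $\mathrm{tr}(\Lambda_h)/p\to1$.

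Let $O$ be a uniform orthogonal matrix. By concentration on the sphere and a union bound, the diagonal entries of $O\Lambda_hO^{\rm T}$ are uniformly $1+o_{\rm p}(1)$. Its correlation matrix therefore satisfies Condition C1 with high probability.

Independently draw $y^*\sim N(0,\Lambda_0)$ and put $\rho=|y^*|$, so that $\rho^2/p\to1$ in probability. Let $\mathcal L_h$ be the joint law of $y=\rho Oe_1$ and a sample from $N(0,O\Lambda_hO^{\rm T})$. The sample is obtained from $\Pi(B_{hn})$ by appending independent $N(0,\Lambda^*)$ coordinates and rotating uniformly. Hence $\mathcal L_0$ and $\mathcal L_1$ can be coupled with the same $y$ and, with high probability, at most $2k$ differing rows.

*Step 3: the two hypotheses.* The law $\mathcal L_1$ is a mixture, over $(O,\rho)$, of experiments with fixed $y$. With high probability they are admissible alternatives, because $d^2(y)=\rho^2e_1^{\rm T}B_{1n}^{-1}e_1>tp$.

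We next approximate $\mathcal L_0$ by a mixture of null laws. The squared lengths of the projections of $y^*/\rho$ on the eigenspaces of $\Lambda_0$ are $w_{ln}+O_{\rm p}(p^{-1/2})$. An orthogonal map commuting with $\Lambda_0$ thus takes $y^*/\rho$ to within $O_{\rm p}(p^{-1/2})$ of $e_1$. Following it by a plane rotation gives an orthogonal $Q=Q(y^*)$ with

$$Qy^*=\rho e_1,\qquad\|Q\Lambda_0Q^{\rm T}-\Lambda_0\|_F=O_{\rm p}(p^{-1/2}).$$

Take $\Sigma=OQ\Lambda_0Q^{\rm T}O^{\rm T}$ and $y=OQy^*=\rho Oe_1$. Since $OQ$ is uniform and independent of $y^*$, the conditional law of $y$ given $\Sigma$ is exactly $N(0,\Sigma)$. Draw a conditionally independent sample from that law. By (F2) and $n=o(p)$, the resulting mixture of null laws is within $o(1)$ of $\mathcal L_0$ in TV.

*Step 4: contamination.* We finish with the usual midpoint argument; compare Donoho & Liu (1988). Under each hypothesis, the contamination draws the other dataset from its conditional law in the coupling. Suppose that the points $y$ agree and at most $2k$ rows differ. It then outputs the sample that uses the null values in the first $\lfloor\Gamma/2\rfloor$ differing rows and the alternative values in the rest. Otherwise it changes nothing.

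At most $k$ rows are replaced under either hypothesis, and the two observed laws are within $o(1)$ in TV. Hence $\alpha_n+\beta_n(t)\ge1-o(1)$. ∎

### *Proof of the upper bound in Theorem 1*

By invariance, take $\mu=0$ and $D=I$. First consider the clean sample, and let $\hat\sigma_J$ be the vector of sample standard deviations. With high probability, for all $J$ of size $n_0$,

$$\|\hat\mu_J\|_\infty+\|\hat\sigma_J\|_\infty\le CL^{1/2},\qquad\min_j\hat\sigma_{Jj}\ge L^{-2},\qquad|\hat\mu_J|+|\hat\sigma_J-1|\le C(p/n_0)^{1/2}.\tag{A3}$$

The first bound follows from the maximum of the $np$ entries. The second fails with probability at most $p(eL)^{n_0}(eL^{-4})^{(n_0-1)/2}\to0$, by ${\rm pr}(\chi^2_m\le mz)\le(ez)^{m/2}$. In the third, the left side has mean $O\{(p/n_0)^{1/2}\}$ and is a $Cn_0^{-1/2}$-Lipschitz function of standard normal variables. It therefore fails for some $J$ with probability at most $2^ne^{-p/C}\to0$.

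Let $w_J=\hat D_J^{-1}(y-\hat\mu_J)$. On (A3), every $y$ with $\|y\|_\infty\le L^4$ satisfies

$$\max_J\,(|x_J-y|+|w_J-y|)\le CL^8(p/n_0)^{1/2}=o(p^{1/2}).\tag{A4}$$

Fix such a $y$. The variables $u_i=p^{-1/2}y^{\rm T}Y_i$ are independent $N(0,v)$ with $v=y^{\rm T}Ry/p$. Given the rows in $J$, the variables $p^{-1/2}(w_J-y)^{\rm T}Y_i$ for $i\notin J$ are independent centred normals with variance at most $b|w_J-y|^2/p$. Since ${\rm pr}(\chi_n^2>5n)\le e^{-n}$, a union bound shows that their sum of squares is $O(L^{17})$ for all $J$, with high probability. Consequently, uniformly in $J$,

$$|u_{iJ}+p^{-1/2}w_J^{\rm T}\hat\mu_J-u_i|\le1/L\quad\text{for all but }o(n)\text{ indices }i.\tag{A5}$$

The shift in (A5) does not depend on $i$. Moreover, the empirical distribution function of the $u_i$ is uniformly within $o_{\rm p}(1)$ of that of $N(0,v)$.

Under the null hypothesis, condition on $y$. With high probability $\|y\|_\infty\le CL^{1/2}$, $|y|^2/p=1+o(1)$ and $v=\mathrm{tr}(R^2)/p+o(1)\ge1-o(1)$. By (A3)–(A5), any $n-k$ unaltered observations support $y$. Hence $\alpha_n\to0$.

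Now suppose that $H$ supports a fixed $y$. It contains at least $n-2k\ge n_0$ unaltered observations, and we choose $J$ among them. Requirement (a) and (A3) give $\|y\|_\infty\le L^4$. Requirement (b) and (A4) give $|y|^2/p\le1+\delta+o(1)$. Requirement (c) and (A5) give

$$2\Phi\{(c_\varepsilon-1/L)v^{-1/2}\}-2\varepsilon\le2\Phi(c_\varepsilon)+\delta+o(1).$$

Since $\Phi(c_\varepsilon)+\varepsilon=\Phi(c_\varepsilon v_\varepsilon^{-1/2})$, we obtain $v\ge v_\varepsilon-C\delta-o(1)$ for small $\delta$.

On $[a,b]$ we have $1/\lambda\le1/a$ and $1/\lambda\le(a+b-\lambda)/(ab)$. Therefore

$$\frac{d^2(y)}p\le\min\Big\{\frac{|y|^2}{ap},\ \frac{(a+b)|y|^2/p-v}{ab}\Big\}\le t^*+C\delta+o(1).$$

Given $t>t^*$, a sufficiently small $\delta$ yields $\beta_n(t)\to0$. ∎

### *Proof of Theorem 2(ii)*

LEMMA A2. *Let $L\ge2$. Set at most $s$ rows of an array to zero, and mark the resulting quantities by primes. Let $P_l$ project on the retained rows of $Z_l$.*

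(i) *If all $\|M_i\|\le L$ and $f_i$ satisfies (5) for $i<l$, then $|P_lf_l-f_l'|\le2s^{1/2}L^{2l-1}$.*

(ii) *If the original array is stable, then $|\Psi-\Psi'|\le2jsL^{2j+2}$.*

*Proof.* Let $\bar f_1=f_1$ and $\bar f_{l+1}=M_l^{\rm T}f_l'$, so that $f'_l=P_l\bar f_l$. Then

$$f_{l+1}-\bar f_{l+1}=M_l^{\rm T}\{(I-P_l)f_l+P_l(f_l-\bar f_l)\}.$$

By induction, $|f_l-\bar f_l|\le\sum_{i<l}L^{l-i}|f_i|_{(s)}\le2s^{1/2}L^{2l-1}$, which proves (i).

Next, $\bar f_l^{\rm T}P_lg_l$ equals $\bar f_{l+1}^{\rm T}g_{l+1}$ for $l<j$, and equals $\Psi'$ for $l=j$. Hence $\Psi-\Psi'=\sum_l\bar f_l^{\rm T}(I-P_l)g_l$. Each term has modulus at most $|\bar f_l|_{(s)}|g_l|_{(s)}\le2sL^{2j+2}$. ∎

We now analyse Algorithm 2, with $\mu=0$ and $D=I$. The assumption of (ii) gives $s\to\infty$, $k=o(s)$ and $kL^2=o(n)$.

*Step 1: standardization.* With high probability $J$ contains no altered observation. For the clean observations indexed by $J$, we have $\|\hat D_J-I\|=o_{\rm p}(1)$ and $|\hat\mu_J|^2=o_{\rm p}(p)$. Put $A=\hat D_J^{-1/2}R\hat D_J^{-1/2}$ and $x_0=p^{-1/2}y$. Then

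$$\|A-R\|=o_{\rm p}(1),\qquad|x-x_0|=(1+|x_0|)\,o_{\rm p}(1).\tag{A6}$$

Condition on $J$, these clean observations and $y$, and suppose that $\|A\|\le2b$ and $|x|^2\le2$. The array formed from the clean sample has independent $N(0,A)$ rows. When $J$ is unaltered, the observed array differs from it in at most $k$ rows, which we call bad.

*Step 2: the clean array.* By (F1), $\|Z_l\|\le Cp^{1/2}$ with high probability. Given $Z_{l+1}$, the matrix $Z_lZ_{l+1}^{\rm T}$ is distributed as an $N\times N$ standard normal matrix times $(Z_{l+1}AZ_{l+1}^{\rm T})^{1/2}$. Hence $\|M_l\|\le C$ and $|f_l|\le CN^{1/2}$ with high probability.

Given $Z_1,\ldots,Z_l$, the coordinates of $f_{l+1}$ are centred normal with variance at most $\|A\|\|Z_l\|^2|f_l|^2/(Np)\le C$. The coordinates of $f_1$ also have bounded variance, and the same argument applies to the $g_l$. Thus $\|f_l\|_\infty,\|g_l\|_\infty\le L$ with high probability, and the clean array is stable.

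With $S_l=Z_l^{\rm T}Z_l/N$, the clean value of $\hat m_j$ is $x^{\rm T}S_1\cdots S_jx$. For fixed vectors $w,w'$, normal moment formulae give

$$E\{w^{\rm T}(S_l-A)w'\}^2\le C|w|^2|w'|^2/N,\qquad E|S_lw|^2\le C(p/N)|w|^2.$$

Apply these to each term of

$$x^{\rm T}S_1\cdots S_jx-x^{\rm T}A^jx=\sum_{l=1}^jx^{\rm T}A^{l-1}(S_l-A)S_{l+1}\cdots S_jx.$$

The left side has mean square at most $CN^{-1}(p/N)^{j-1}\to0$.

*Step 3: filtering.* Fix a clean array satisfying the bounds above. We claim that each of the first $s-k$ rounds, if it occurs, removes a bad row with conditional probability at least $1/8$.

In option (a), let $\sigma>L$ be the leading singular value of the current $M_l$, with unit singular vectors $\xi,\tilde\xi$. Use subscripts ${\rm g}$ and ${\rm b}$ for their good and bad parts. If the claim failed, then $|\xi_{\rm b}|,|\tilde\xi_{\rm b}|<1/2$, and

$$\xi_{\rm g}^{\rm T}M_l\tilde\xi_{\rm g}=\sigma|\xi_{\rm g}|^2-\xi_{\rm g}^{\rm T}M_l\tilde\xi_{\rm b}\ge\sigma/4.$$

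The left side involves only a submatrix of the clean $M_l$, so it is at most $C$. This is a contradiction for large $n$.

In option (b), set all bad and all previously removed rows to zero, in both the current and the clean array. There are at most $s$ such rows, and the two results coincide. Lemma A2(i) applies to both arrays, by minimality of $l$. On the retained good rows, the current and clean vectors $f_l$ thus differ by at most $4s^{1/2}L^{2l-1}$ in norm. Any $s$ good coordinates of the current $f_l$ therefore have norm at most $5s^{1/2}L^{2l-1}$. The selected coordinates have norm above $s^{1/2}L^{2l}$, so a good row is drawn with probability at most $25/L^2$. Option (c) is the same with the blocks reversed. This proves the claim.

There are at most $k$ bad rows, so the expected number of rounds among the first $s-k$ is at most $8k$. With probability at least $1-8k/(s-k)\to1$, the filter stops before round $s-k$. Applying Lemma A2(ii) to the final and the clean array shows that their values of $\hat m_j$ differ by at most

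$$4jsL^{2j+2}N^{-1}(p/N)^{(j-1)/2}=O(1/L).$$

*Step 4: the decision.* By (A6) and Steps 2 and 3, whenever $|x|^2\le2$,

$$\hat m_j=x_0^{\rm T}R^jx_0+o_{\rm p}(1)\qquad(j=0,\ldots,r).$$

Under the null hypothesis, $x_0^{\rm T}R^jx_0=\mathrm{tr}(R^{j+1})/p+o_{\rm p}(1)$. These traces give a point of $\mathcal M_r$, through the measure with mass $\lambda_i/p$ at each eigenvalue $\lambda_i$ of $R$. Hence $\alpha_n\to0$.

For fixed $y$, outside an event of vanishing probability, acceptance implies that the spectral measure $\eta$ of $R$ at $x_0$ has moments within $2\delta$ of $\mathcal M_r$. Given $t>t_r$, weak compactness and Proposition 1 show that this forces $d^2(y)/p=m_{-1}(\eta)<t$ when $\delta$ is small. Hence $\beta_n(t)\to0$.

The last assertion of Theorem 2 follows by taking $r=\lceil\tau\rceil$ in (i) and (ii). ∎

### *Proof of Theorem 3*

For the upper bound, omit requirement (c) from Algorithm 1. The bounds (A3) and (A4) hold simultaneously for all $y$ with $\|y\|_\infty\le L^4$. As before, $\alpha_n\to0$, and every supported point has $d^2(y)/p\le(1+\delta)/a+o(1)$, however it was chosen.

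For the lower bound, let $t<1/a'$ with $a<a'<1<b'<b$. Let $\Lambda$ have eigenvalues $a'$ and $b'$, with $\mathrm{tr}(\Lambda)/p\to1$. Take $\mu=0$ and $\Sigma=O\Lambda O^{\rm T}$ with $O$ uniform, so that Condition C1 holds with high probability.

Draw $y^0\sim N(0,\Sigma)$ independently of $\mathcal Y$ given $\Sigma$, and let $P$ project on the span of $\mathcal Y$. The eigenspace of $a'$ has dimension of order $p$, so it meets the kernel of $P$ nontrivially. Draw a uniform unit vector $\omega$ in this intersection, and set

$$y=Py^0+|y^0-Py^0|\,\omega.$$

The collections $(y,\mathcal Y)$ and $(y^0,\mathcal Y)$ have the same Gram matrix and rotation-invariant laws. Their laws therefore coincide. Since $E|Py^0|^2\le bn=o(p)$, we have $d^2(y)/p\to1/a'>t$ in probability. Thus $\alpha_n+\beta_n(t)\ge1-o(1)$, even with $k=0$. ∎
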